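# Sharp Asymptotic Limits on the Hebbian Capacity of Highly Diluted Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schönsberg, Roudi and Treves found that Hebbian threshold-linear networks can exceed the errorless Gardner bound by retrieving sparsified patterns. We determine how far this goes. We obtain the leading behaviour of the mean-field capacity of the highly diluted network whenever it is large, uniformly over activity distributions of finite variance. In the sparse limit it is at least one third of the Gardner capacity, and at least $4/[27a\ln(1/a)]$ at sparsity $a$. Both constants are optimal. At large kurtosis $\kappa$ it is at most $\kappa/(2\ln\kappa)$ to leading order, which is also optimal. For sparse log-normal activity it grows as $a^{-4}$, up to a logarithmic factor. For finite, fully connected networks with feedback inhibition, we construct $N^{4/\gamma-o(1)}$ stable, sparsified memories from power-law activity of exponent $2<\gamma<4$ with an $N$-dependent cut-off. Errorless storage of such patterns allows only $O(N)$.

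## I. Introduction

The number of memories that a Hebbian network can hold is usually estimated from one statistic of neural activity, its sparsity $a$. For threshold-linear (TL) units with $C$ connections each, the standard estimate is that of Treves and Rolls [1,2],

$$p_{\max}\approx \frac{k_0\,C}{a\ln(1/a)},\tag{1}$$

where $k_0$, often quoted as $0.2$–$0.3$, is taken to depend weakly on the distribution of rates. But does sparsity really determine capacity?

For binary patterns it does, and as the active fraction $f$ vanishes the covariance rule approaches Gardner's optimum [3,4]. For graded patterns, Schönsberg, Roudi and Treves [5] computed the Gardner capacity of TL units and compared it with the Hebbian one, distribution by distribution. Recorded distributions reached 50–80% of the bound. A quaternary one exceeded it, because retrieval silences weakly active units. They also found large Hebbian capacities, numerically, for log-normal rates. These examples leave open how large or how small the ratio can be, and which feature of the distribution decides it.

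Related work has studied nonlinear Hebbian rules [6] and the stability of graded patterns under optimized weights [7]. Rigorous superlinear capacities are known for binary patterns or targets with vanishing active fraction [8,9]. We know of no earlier determination of the best or the worst distribution for the TL covariance rule.

Here we reduce the mean-field capacity, when it is large, to an explicit function of the upper tail of the distribution. The scaling in Eq. (1) turns out to be the *worst case*, while the best case is set by the fourth moment. We then show, without mean-field assumptions, that the same mechanism produces stable attractors in finite networks with bounded stored rates.

## II. Model Description

The stored rates $\eta_i^\mu\ge0$, for $i\le N$ and $\mu\le p$, are independent copies of a variable $\eta$ with finite, nonzero variance. We write $\langle\cdot\rangle$ for expectation, $\|Y\|=\langle Y^2\rangle^{1/2}$, and

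$$f=\Pr(\eta>0),\qquad a=\frac{\langle\eta\rangle^2}{\langle\eta^2\rangle}\le f,\qquad X=\frac{\eta-\langle\eta\rangle}{\sqrt{\operatorname{Var}\eta}},\qquad \kappa=\langle X^4\rangle .$$

With $x_i^\mu$ the standardized rates, the covariance rule is $J_{ij}=\sum_\mu x_i^\mu x_j^\mu$ on existing connections, and $J_{ii}=0$. Its normalization is absorbed into the gain $g$.

In the mean-field theory of the highly diluted network [1,5], a unit's activity at retrieval is proportional to

$$V=[sX+Z-\theta]^+ ,$$

where $Z$ is an independent standard Gaussian. The capacity $p_{\max}/C$, optimized over gain and threshold, is

$$\alpha^H=\sup_{s>0,\ \theta\in\mathbb R}\ \frac{\langle XV\rangle^2}{s^2\langle V^2\rangle}.\tag{2}$$

This is $\sup A_2^2/A_3$ in Sect. D of the supplement to [5], whose parameters are related to ours by $s=v\sqrt{(1-a)/a}$ and $\theta=-(w+v)$. We take Eq. (2) as the definition of $\alpha^H$.

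The Gardner capacity $\alpha^G$ of [5], at infinite gain, depends only on $f$. We use only that it is finite and that $\alpha^G\sim1/[2f\ln(1/f)]$ as $f\to0$.

## III. Asymptotic Analysis

Cutting a pattern at level $t$ leaves $U_t=[X-t]^+$. Its normalized overlap with the stored pattern is

$$\rho_t=\frac{\langle XU_t\rangle}{\|U_t\|}.$$

Define

$$\Lambda(t)=\frac{t^2\rho_t^2}{4\ln(t/\rho_t)},\qquad \Lambda=\sup_{t\ge2}\Lambda(t),\tag{3}$$

with $\rho_t=\Lambda(t)=0$ when $U_t=0$ almost surely.

**Theorem 1.** *For every $0<\epsilon<1$ there is a constant $c_\epsilon$ such that, for every activity distribution,*

$$(1-\epsilon)\Lambda-c_\epsilon\ \le\ \alpha^H\ \le\ (1+\epsilon)\Lambda+c_\epsilon .$$

*Infinite values are allowed.*

The proof is in Supplemental Material, Sects. A–C. Raising the cut increases the signal on the surviving units and reduces their overlap with the memory, and Eq. (3) balances these two effects. Since $c_\epsilon$ does not depend on the distribution, we can now optimize over distributions.

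## IV. Comparison with the Gardner Bound: diluted networks

**Theorem 2.**

*(i) As $f\to0$, the infimum of $\alpha^H/\alpha^G$ over distributions with active fraction $f$ tends to $1/3$.*

*(ii) As $a\to0$, the infimum of $\alpha^H$ over distributions with sparsity $a$ is*

$$\frac{4+o(1)}{27\,a\ln(1/a)} .$$

*Both limits are attained by $\Pr(\eta=0)=1-f$ and $\Pr(\eta>y)=fy^{-4}$ for $y\ge1$.*

*(iii) As $\kappa\to\infty$, uniformly over distributions with kurtosis $\kappa$,*

$$\alpha^H\le(1+o(1))\frac{\kappa}{2\ln\kappa}.$$

*For any prescribed $0<a<f<1$, equality holds along a sequence of ternary distributions with that sparsity and active fraction.*

*(iv) Up to absolute constant factors,*

$$\alpha^H\asymp 1+\sup_{y\ge2}\frac{y^4\Pr(X>y)}{\ln y}.\tag{4}$$

By (iii), no function of $f$ and $a$ bounds the Hebbian capacity from above when $0<a<f<1$. By (iv), every power-law tail $y^{-\gamma}$ with $2<\gamma<4$ gives $\alpha^H=\infty$. The worst case, $\gamma=4$, thus lies on the border of infinite capacity.

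Theorem 1 also gives the sparse limits of the model distributions in [5].

**Corollary.** *(i) Let $\eta$ be zero with probability $1-f$, and otherwise a copy of a fixed $Y>0$ with $\langle Y^2\rangle<\infty$. Then*

$$\lim_{f\to0}\frac{\alpha^H}{\alpha^G}=\sup_{y>0}\frac{y^2\,\langle Y[Y-y]^+\rangle^2}{\langle Y^2\rangle^2\,\|[Y-y]^+\|^2},\tag{5}$$

*with $0/0$ read as $0$.*

*(ii) For log-normal activity, as $a\to0$,*

$$\alpha^H\sim\frac{a^{-4}}{48\sqrt{2\pi}\,\ln^{3/2}(1/a)} .$$

*There are also mean-field retrieval states at load $a^{-2+o(1)}$ whose normalized overlap $\langle XV\rangle/\|V\|$ tends to 1.*

| Distribution | Limit in Eq. (5) |
|---|---|
| Power law, $\gamma=4$ | $1/3$ |
| Binary (known [4]) | $1$ |
| Exponential | $2(2+\sqrt5)^2e^{-1-\sqrt5}\approx1.41$ |
| Ternary of [5] | $25/6$ |
| Quaternary of [5] | $2000/243$ |
| Power law, $2<\gamma<4$ | $\infty$ |

For log-normal rates $f=1$, so $\alpha^G=1$ at every sparsity. Here even Eq. (1) underestimates the capacity by a power of $a$, and it does so already for asymptotically perfect retrieval. Theorem 2 and the Corollary are proved in Sect. D.

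## V. Comparison with the Gardner Bound: finite networks

Are these large capacities peculiar to mean-field theory? Consider $N$ fully connected units with activities $v_i\ge0$ and linear feedback inhibition:

$$\dot v_i=-v_i+g\Big[\sum_jJ_{ij}v_j-\vartheta(v)\Big]^+,\qquad \vartheta(v)=\vartheta_0+\lambda\sum_jv_j .\tag{6}$$

Suppose $|X|\le L$; the distribution may depend on $N$. Let

$$K=\max_{y>0}y^4\Pr(X\ge y)$$

be attained at $y=2t$, and put $u_i^\mu=[x_i^\mu-t]^+$. For vectors, $|\cdot|$ is the Euclidean norm.

**Theorem 3.** *There are absolute positive constants $\varepsilon_0,c_0,N_0$ with the following property. Let $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$, and*

$$\ln N\le\varepsilon^2K,\qquad L^4\ln^3N\le\varepsilon^2NK,\qquad p\le\frac{\varepsilon^2NK}{\ln N}.\tag{7}$$

*Then there are $g,\vartheta_0,\lambda$, depending only on $N$ and the distribution, such that with probability at least $1-1/N$ every pattern $\mu$ has its own asymptotically stable fixed point $v^\mu$ of Eq. (6), with*

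$$|v^\mu-u^\mu|\le c_0\varepsilon|u^\mu|,\qquad |x^\nu\cdot v^\mu|\le c_0\varepsilon\; x^\mu\cdot v^\mu\quad(\nu\ne\mu).$$

The proof is in Sect. E. We give two examples, with $0<f<1$ fixed and $c>0$ a small constant.

*Truncated power law.* Fix $2<\gamma<4$. Let the active rates lie in $[1,\eta_{\max}]$, with $\Pr(\eta\ge y)=fy^{-\gamma}$ there and $\eta_{\max}^\gamma=cN/\ln^3N$. The sparsity tends to a positive limit, $L\asymp\eta_{\max}$ and $K\asymp L^{4-\gamma}$. The network therefore holds

$$p=N^{4/\gamma-o(1)}$$

stable, sparsified memories.

*Ternary rates.* The distributions of Theorem 2(iii), with largest rate given by $\eta_{\max}^2=cN/\ln^3N$, have $K\asymp L^2\asymp\eta_{\max}^2$. They give $p\asymp N^2/\ln^4N$ at any prescribed $a<f$.

In both examples $p/N$ is within a constant factor of Eq. (4). By contrast, errorless storage without self-couplings requires each unit to separate linearly the patterns in which it is active from the others. Its inputs admit at most $(ep/N)^N$ dichotomies for $p\ge N$ [10], each of probability at most $\max(f,1-f)^p$. Errorless storage therefore forces $p=O(N)$, whatever the weights.

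## VI. Discussion

In the sparse limit, the mean-field Hebbian capacity can be as low as one third of the Gardner bound, and no lower, while no finite multiple of the bound limits it from above. The deciding quantity is essentially a weak fourth moment. Two powers of the rate come from the squared signal on a surviving unit, and two from the share of the pattern's variance that such units carry.

The largest loads can come with small overlaps. At the log-normal optimum $\rho_t^2=a^{2+o(1)}$, so the retrieved state acts as a pointer to the memory, in the sense suggested in [5]. The second part of Corollary (ii) shows that a polynomial gain survives when nearly all of the pattern's variance is required.

Our limits are approached slowly, and they do not conflict with the 50–80% found in [5] at recorded sparsities. Theorems 1 and 2 concern Eq. (2) and say nothing about dynamical stability. Theorem 3 proves stability, but it gives neither basin sizes nor an upper bound for the fully connected network, and it does not cover power laws without a cut-off.

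## Supplemental Material

### A. Properties of the sparsified pattern

Put $n_t=\|U_t\|$ and $E_t=\langle X^2;X>t\rangle$, where the semicolon restricts the average to an event.

**Lemma 1.** *For $t>0$ and $0<\epsilon<1$:*

*(a) $n_t\le\rho_t\le\sqrt{E_t}\le1$ and $n_{(1-\epsilon)t}\ge\epsilon\sqrt{E_t}$. In particular, $E_t\le4\rho_{t/2}^2$.*

*(b) $\rho_t$ is nonincreasing, and $n_t=t\int_t^\infty\rho_y\,y^{-2}dy$.*

*(c) If $y\ge t$ and $W=(X-t)\mathbf 1_{X>y}\ne0$, then $\rho_t\ge\langle XW\rangle/\|W\|$.*

*Proof.* For (a), use $XU_t\ge U_t^2$, Cauchy–Schwarz, and $X-(1-\epsilon)t\ge\epsilon X$ on $X>t$.

For (b), $n_t$ is convex in $t$. Where it is positive, $n_t'=-\langle U_t\rangle/n_t$, so $\rho_t=n_t-tn_t'$. This is the intercept of a tangent to a convex function, hence nonincreasing for $t>0$. Integrating $(n_t/t)'=-\rho_t/t^2$ gives the identity.

For (c), the ratio equals $\|W\|$ times the average, with weight $W^2$, of the decreasing function $X/(X-t)$. Neither factor decreases when $y$ is lowered to $t$. ∎

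Since $\langle X\rangle=0$, we also have

$$\langle XV\rangle=\langle D\rangle,\qquad D=X\big(V-[Z-\theta]^+\big),\qquad 0\le D\le sX^2.\tag{8}$$

For $z\ge0$, both $\Pr(Z>z)$ and $\|[Z-z]^+\|^2$ are at most $e^{-z^2/2}$. For large $z$, $\|[Z-z]^+\|\ge z^{-2}e^{-z^2/4}$.

### B. Derivation of the lower bound in Theorem 1

**Lemma 2.** *Let $0<\epsilon\le1/2$, $t\ge2$ and $\rho_t>0$. Suppose $y\rho_y\le2t\rho_t$ for all $0<y\le t$. Set*

$$\ell=\ln(t/\rho_t),\qquad t'=(1-\epsilon)t,\qquad \theta=\frac{2\sqrt\ell}{1-\epsilon},\qquad s=\theta/t' .$$

*Then $\langle XV\rangle/\|V\|\ge(1-O_\epsilon(\ell^{-1/2}))\rho_t$. Consequently the ratio in Eq. (2) is at least $(1-O_\epsilon(\ell^{-1/2}))(1-\epsilon)^4\Lambda(t)$.*

*Proof.* Let $q=\rho_t^2/t^2=e^{-2\ell}$. The hypothesis and Lemma 1(a) give $E_y\le64t^2\rho_t^2/y^2$ for $y\le t$. Hence

$$\Pr(X>\epsilon t')=O_\epsilon(q),\qquad \langle X;X>t'\rangle=O_\epsilon(tq).$$

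We compare $V$ with the noiseless output $V_0=sU_{t'}$. By Lemma 1(a), $n_{t'}\ge\epsilon\rho_t$, so

$$\|V_0\|\ge\epsilon\theta\sqrt q,\qquad \langle XV_0\rangle\ge s\,n_{t'}^2\ge\epsilon^2\theta tq .$$

On $X\le\epsilon t'$ we have $V_0=0$ and $V\le[Z-2\sqrt\ell]^+$. Elsewhere $|V-V_0|\le|Z|$. Thus

$$\|V-V_0\|^2\le q+\Pr(X>\epsilon t')=O_\epsilon(q),$$

and $\|V\|\le(1+O_\epsilon(1/\theta))\|V_0\|$.

Now restrict the nonnegative $D$ of Eq. (8) to $X>t'$ and apply Jensen's inequality in $Z$:

$$\langle XV\rangle\ge\langle XV_0\rangle-\langle X;X>t'\rangle\ge(1-O_\epsilon(1/\theta))\langle XV_0\rangle .$$

Finally, $\langle XV_0\rangle/\|V_0\|=\rho_{t'}\ge\rho_t$. ∎

Given $T\ge2$, choose $t\in[2,T]$ with $\Lambda(t)\ge(1-\epsilon)\sup_{2\le y\le T}\Lambda(y)$. Bounded values of $\Lambda(t)$ are absorbed into $c_\epsilon$, so assume it is large. Then $t\rho_t\ge1$, and $\ell\ge\frac12\ln\Lambda(t)$ is large.

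For $2\le y\le t$ we have $\Lambda(y)\le2\Lambda(t)$ and $y/\rho_y\le t/\rho_t$, so $y\rho_y\le\sqrt2\,t\rho_t$. For $y<2$ we have $y\rho_y\le2\le2t\rho_t$. Lemma 2 therefore applies. Letting $T\to\infty$ and rescaling $\epsilon$ proves the lower bound.

### C. Derivation of the upper bound in Theorem 1

Take any sequence of distributions and parameters along which

$$\alpha=\frac{\langle XV\rangle^2}{s^2\|V\|^2}\to\infty .$$

It suffices to show that $\alpha\le(1+o(1))\Lambda$, since a failure of the uniform bound would supply a sequence violating this.

By Eq. (8), $\alpha\le\|V\|^{-2}$. By Jensen's inequality in $X$, $\|V\|\ge\|[Z-\theta]^+\|$. Hence $\theta\to\infty$ and $\|V\|\ge\theta^{-2}e^{-\theta^2/4}$. Cauchy–Schwarz gives $\alpha\le s^{-2}$, so $t:=\theta/s\to\infty$.

*Units far below threshold.* On $X\le t/5$, $D$ vanishes unless $Z>4\theta/5$. These units contribute at most $se^{-0.32\theta^2}=o(s\|V\|)$ to $\langle D\rangle$. On the remaining units, $D\le XV$ and $D\le sX^2$. Therefore

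$$\sqrt\alpha\le o(1)+\frac{\langle XV;X>t/5\rangle}{s\|V\|},\qquad \sqrt\alpha\le o(1)+\frac{E_{t/5}}{\|V\|}.\tag{9}$$

*Intermediate units.* Put $\delta=\theta^{-1/2}$, $H=\{X>(1-\delta)t\}$ and $B=\|X\mathbf 1_H\|$. Then

$$B\le\sqrt{E_{t/5}}\le2\rho_{t/10},\qquad t\sqrt{\Pr(H)}\le2B .$$

Outside $H$, $V>0$ requires $Z>\sqrt\theta$. By Cauchy–Schwarz and independence, the units with $t/5<X\le(1-\delta)t$ contribute to $\langle XV\rangle$ at most

$$\|V\|\sqrt{E_{t/5}\Pr(Z>\sqrt\theta)}=o(1)\,\rho_{t/10}\|V\|.$$

*Units in $H$.* Let $t_2=(1-\sqrt\delta)t$. We claim that

$$\langle XV;H\rangle\le\big(\rho_{t_2}+6\sqrt\delta\,B\big)\|V\|.\tag{10}$$

Suppose first that $n_t\ge\delta B$. From $V\le sU_t+|Z|$ and $1/t=s\delta^2$,

$$\langle XV;H\rangle\le sn_t\rho_t+2B^2/t\le sn_t(\rho_t+2\delta B).$$

Jensen's inequality in $Z$ gives $sn_t\le\|V\|$, and $\rho_t\le\rho_{t_2}$. This proves Eq. (10) in the first case.

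Suppose instead that $n_t<\delta B$. Then $\|(X-t)\mathbf 1_H\|\le n_t+\delta t\sqrt{\Pr(H)}\le3\delta B$. The variable

$$W=(X-t_2)\mathbf 1_H=\sqrt\delta\,X\mathbf 1_H+(1-\sqrt\delta)(X-t)\mathbf 1_H$$

thus satisfies $\|W/\sqrt\delta-X\mathbf 1_H\|\le3\sqrt\delta B$. By Lemma 1(c),

$$\rho_{t_2}\ge B\,\frac{1-3\sqrt\delta}{1+3\sqrt\delta}\ge(1-6\sqrt\delta)B .$$

Since $\langle XV;H\rangle\le B\|V\|$, Eq. (10) follows again.

*Conclusion.* Let $y\in\{t_2,t/10\}$ maximize $y\rho_y$. Then $y\to\infty$ and $\rho_{t/10}\le10\rho_y$. The two inequalities in Eq. (9) become

$$\sqrt\alpha\le(1+o(1))\frac{y\rho_y}{\theta},\qquad \sqrt\alpha=O\big(\rho_y^2\theta^2e^{\theta^2/4}\big).$$

Put $\ell=\ln(y/\rho_y)\to\infty$. If $\theta^2\ge4(\ell-\sqrt\ell)$, the first bound gives $\alpha\le(1+o(1))\Lambda(y)$. Otherwise the second gives

$$\sqrt\alpha=O\big(y\rho_y\,\ell\,e^{-\sqrt\ell}\big)=o\big(\sqrt{\Lambda(y)}\big).$$

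This completes the proof of Theorem 1. ∎

### D. Derivation of the extremal values and of the limits

We use the following implication, valid for $Q\ge e$:

$$t^2\rho_t^2\le Q\ \text{ for all }t\ge2\quad\Longrightarrow\quad\Lambda\le\frac{Q}{2\ln Q}.\tag{11}$$

If $t^2\rho_t^2\ge e$, it follows from $t/\rho_t\ge t\rho_t$ and the monotonicity of $z/\ln z$. Otherwise $\Lambda(t)\le e/(4\ln2)<e/2$.

**Corollary (i).** Put $t=(y-\langle\eta\rangle)/\sqrt{\operatorname{Var}\eta}$, where $\langle\eta\rangle=f\langle Y\rangle$ and $\operatorname{Var}\eta\sim f\langle Y^2\rangle$. For fixed $y$, $ft^2\rho_t^2$ tends to the ratio in Eq. (5). When that ratio is nonzero, $4\ln(t/\rho_t)\sim2\ln(1/f)$. Theorem 1 then gives the lower bound.

Omitting the subtraction of $\langle\eta\rangle$ in $t$, and in the factor $X$ of $\rho_t$, only increases them. So $ft^2\rho_t^2$ is at most $1+o(1)$ times the same ratio, uniformly in $t\ge2$. Equation (11) gives the upper bound.

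For exponential $Y$ the ratio is $y^2(y+2)^2e^{-y}/8$, maximal at $y=1+\sqrt5$. For the three discrete distributions in the table, the supremum is approached as $y$ increases to the top level.

For $\Pr(Y>y)=y^{-4}$, $y\ge1$, the ratio equals $1/3$ for all $y\ge1$. For $0<y<1$ it is

$$\frac{y^2(3-2y)^2}{3(6-8y+3y^2)}=\frac13-\frac{2(1-y)^2(3+2y-2y^2)}{3(6-8y+3y^2)}\le\frac13 .$$

This distribution has $a=8f/9$, so it attains the values in Theorem 2(i) and (ii).

**Theorem 2(i), (ii).** It remains to prove the lower bounds. Suppose that $a\to0$, $c\to\infty$ and $\Lambda\le c^2/(4\ln c)$.

For $y\ge c$, either $y\rho_y\le c$ or $y/\rho_y\le y^2/c$. In both cases

$$y^2\rho_y^2\le c^2\,\frac{\ln(y^2/c)}{\ln c}\le c^2(y/c)^{2/\ln c}.$$

Take $t=\sqrt{3/2}\,c$. This bound and the integral in Lemma 1(b) give

$$\rho_t\le\sqrt{2/3}+o(1),\qquad n_t\le\tfrac12\sqrt{2/3}+o(1).$$

Hence $\rho_tn_t\le\frac13+o(1)$ and $2\rho_tn_t-n_t^2\le\frac12+o(1)$.

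Since $X\ge-\sqrt{a/(1-a)}$ and $\langle X\rangle=0$, we have $\langle U_0^2\rangle=1-o(1)$ and $\langle U_0\rangle\le(1+o(1))\sqrt a$. Also $\Pr(X>0)\le f$. Now average the pointwise inequalities

$$U_0^2\le XU_t+tU_0,\qquad U_0^2\le2XU_t-U_t^2+t^2\mathbf 1_{X>0}.$$

They yield $t\sqrt a\ge\frac23-o(1)$ and $t^2f\ge\frac12-o(1)$, that is,

$$c^2a\ge\tfrac8{27}-o(1),\qquad c^2f\ge\tfrac13-o(1).$$

The supposition is therefore impossible for $c^2=8(1-\epsilon)/(27a)$ as $a\to0$. It is also impossible for $c^2=(1-\epsilon)/(3f)$ as $f\to0$, which forces $a\to0$. Theorem 1 gives both lower bounds.

**Theorem 2(iii).** The inequality follows from $t^2\rho_t^2\le t^2E_t\le\kappa$ and Eq. (11).

For equality, let $\eta$ take the values $0,1,\eta_{\max}$ with probabilities $1-f,\ f-q,\ q$. If $\eta_{\max}\to\infty$ with $q\eta_{\max}^2\to b$, the sparsity tends to $f^2/(f+b)$. By continuity we can choose $q$ to make it exactly $a$, with $b=f^2/a-f>0$.

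Let $x_*$ be the largest value of $X$. Then $qx_*^2$ tends to a positive constant, $\kappa\sim qx_*^4$ and $\ln\kappa\sim\ln(1/q)$. Just below $x_*$ we have $\rho_t^2=qx_*^2$. Hence

$$\Lambda\ge\frac{qx_*^4}{2\ln(1/q)}\sim\frac{\kappa}{2\ln\kappa}.$$

**Theorem 2(iv).** Let $M$ be the supremum in Eq. (4). Integrating the tail gives $E_t=O(Mt^{-2}\ln t)$ for $t\ge2$, so $\Lambda=O(M)$.

Conversely, suppose $y^4\Pr(X>y)\ge16$. Chebyshev's inequality gives $y\ge4$. For $t=y/2$, Lemma 1(a) gives $t^2\rho_t^2\ge y^4\Pr(X>y)/16\ge1$. Then $\ln(t/\rho_t)\le2\ln y$, so

$$\Lambda\ge\frac{y^4\Pr(X>y)}{128\ln y}.$$

Finally, taking $\theta=0$ and $s\to0$ in Eq. (2) shows that $\alpha^H\ge1/2$. This absorbs the additive constants.

**Corollary (ii).** Put $b^2=\ln(1/a)$ and $Y=e^{bG-b^2}$, with $G$ standard Gaussian, so that $X=(Y-\sqrt a)/\sqrt{1-a}$. A cut at $t\ge2$ corresponds to a cut of $Y$ at $y=e^{bz-b^2}$. Uniformly, $t\sim y$, and $X\sim Y$ above the cut. We have

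$$\langle Y^j;Y>y\rangle=e^{(j^2/2-j)b^2}\Pr(G>z-jb).$$

Using $\rho_t^2\le E_t$, this gives

$$\Lambda(t)=O(e^{7b^2/2})\quad(z\le3b),\qquad \Lambda(t)=O\big(b^{-3}e^{4b^2-(z-4b)^2/2}\big)\quad(z\ge3b).$$

For bounded $z-4b$ and $j=0,1,2$, the truncated moments are asymptotic to $y^j\varphi(z)/[(4-j)b]$, where $\varphi$ is the Gaussian density. Thus $\rho_t^2\sim y^2\varphi(z)/(3b)$ and $4\ln(t/\rho_t)\sim16b^2$, so

$$\Lambda(t)\sim\frac{e^{4b^2-(z-4b)^2/2}}{48\sqrt{2\pi}\,b^3}.$$

Maximizing over $z$ proves the first assertion.

For the second, take $z=2b-\sqrt b$, so that $t=a^{-1+o(1)}$. Then

$$\langle\min(Y,y)^2\rangle\le\Pr(G<-\sqrt b)+e^{-b/2}\to0,$$

and $\rho_t\ge n_t\ge1-o(1)$. The hypothesis of Lemma 2 holds once $\rho_t\ge1/2$, and that lemma supplies the required states. ∎

### E. Construction of the attractors in Theorem 3

We solve a convex problem on a candidate set of units and then check that all other units are silent. This is the primal-dual witness method of sparse regression [11]. The check uses a leave-one-out argument, as in the cavity method.

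Here $\lesssim$ and $O(\cdot)$ hide absolute constants. We use two standard bounds, each failing with probability at most $N^{-10}$.

* *Bernstein* [12]. Let $A_\nu$ be independent centered symmetric matrices of dimension at most $N$, scalars included, with operator norm at most $R$. Their sum has operator norm $\lesssim\sigma\sqrt{\ln N}+R\ln N$, where $\sigma^2=\|\sum_\nu\langle A_\nu^2\rangle\|_{\rm op}$.
* *Hoeffding.* If $z$ is independent of $x^\nu$, then $|x^\nu\cdot z|\lesssim L|z|\sqrt{\ln N}$.

**Parameters.** Put $k=NK/t^4$ and $\Gamma=kt^2$. Chebyshev's inequality gives $K\le4t^2\le L^2$. Equation (7) then implies $L^2\le N$, $p\le N^2$, $k\ge\ln N$, and

$$\ln N\le4\varepsilon^2t^2,\quad L^2\sqrt k\,\ln^{3/2}N\le\varepsilon\Gamma,\quad L^2\ln N\le\varepsilon^2\Gamma,\quad pk\ln N\le\varepsilon^2\Gamma^2.\tag{12}$$

We treat the pattern $x=x^1$, with $u=u^1$, using the two probability bounds $O(p+N)$ times. A union bound then covers all patterns.

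We have $N\Pr(X\ge y)\le k(t/y)^4$ for $y>0$, with equality at $y=2t$. Hence both $N\langle U_t^2\rangle$ and $Nt\langle U_t\rangle$ lie in $[\Gamma/16,\Gamma/3]$, and $N\Pr(X>0.9t)\le2k$. Choose

$$\frac1g=N\langle XU_t\rangle\in\Big[\frac\Gamma8,\frac{2\Gamma}3\Big],\qquad \lambda=101t^2,\qquad \vartheta(v)=\frac tg+\lambda\Big(\sum_jv_j-N\langle U_t\rangle\Big).$$

Since $XU_t=U_t^2+tU_t$,

$$N\langle(X-t)^2;X>0.9t\rangle\le\frac1g-\frac\Gamma{16}+0.02\,\Gamma\le\frac{0.94}g .$$

The fixed points of Eq. (6) are the points satisfying the first-order conditions for minimizing, over $v\ge0$,

$$F(v)=\frac{|v|^2}{2g}-\frac12v\cdot Jv+\frac tg\sum_jv_j+\frac\lambda2\Big(\sum_jv_j-N\langle U_t\rangle\Big)^2 .$$

**The candidate set.** Let $S=\{i:x_i>0.9t\}$. The four sums

$$t^2|S|,\qquad t\sum_iu_i,\qquad |u|^2,\qquad \sum_{i\in S}(x_i-t)^2$$

have independent terms in $[0,L^2]$ and means $O(\Gamma)$. By Bernstein and Eq. (12), each is within $O(\varepsilon\Gamma)$ of its mean. For small $\varepsilon$ it follows that

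$$|S|\le3k,\quad |u|^2\asymp\Gamma,\quad |x_S|^2\lesssim\Gamma,\quad x\cdot u=\frac1g+O(\varepsilon\Gamma),\quad \sum_{i\in S}(x_i-t)^2\le\frac{0.95}g .$$

From now on we condition on such an $x$.

**Interference on $S$.** For $\nu\ge2$, let $B_\nu$ be $x_S^\nu(x_S^\nu)^{\mathsf T}$ with its diagonal removed. Then

$$\langle B_\nu\rangle=0,\qquad \langle B_\nu^2\rangle=(|S|-1)I,\qquad \|B_\nu\|_{\rm op}\le|x_S^\nu|^2 .$$

Scalar Bernstein gives $|x_S^\nu|^2\le R$ for all $\nu\ge2$, with a deterministic $R\asymp k+L^2\ln N$. By Eq. (12), $R\ln N\lesssim\varepsilon\Gamma$.

Apply matrix Bernstein to the recentered matrices $B_\nu\mathbf 1\{|x_S^\nu|^2\le R\}$. Recentering changes their sum by at most $pNL^2N^{-10}\le N^{-6}$. We obtain $\|\sum_\nu B_\nu\|_{\rm op}\lesssim\varepsilon\Gamma$, and hence

$$J_{SS}=x_Sx_S^{\mathsf T}+\Delta,\qquad\|\Delta\|_{\rm op}\lesssim\varepsilon\Gamma .$$

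The same bound holds with any single $B_\nu$ omitted.

**The restricted problem.** For $z$ supported on $S$, write $x=(x-t\mathbf 1)+t\mathbf 1$. Then

$$(x\cdot z)^2\le1.01\big((x-t\mathbf 1)\cdot z\big)^2+101t^2(\mathbf 1\cdot z)^2\le\frac{0.96}g|z|^2+\lambda(\mathbf 1\cdot z)^2 .$$

For small $\varepsilon$, the Hessian of $F$ on $S$ is therefore at least $0.03/g$. Let $v$ be the unique minimizer of $F$ among nonnegative vectors supported on $S$. By strong convexity, adding a linear term $r\cdot z$ to $F(z)$ moves this minimizer by $O(|r|/\Gamma)$.

On $S$, the gradient at $u$ is

$$\nabla F(u)=\frac{[t\mathbf 1-x]^+}{g}+r,\qquad r=\Big(\frac1g-x\cdot u\Big)x-\Delta u+\lambda\Big(\sum_ju_j-N\langle U_t\rangle\Big)\mathbf 1,$$

and $|r|\lesssim\varepsilon\Gamma^{3/2}$. The first term is nonnegative and vanishes where $u_i>0$. Thus $u$ is the restricted minimizer of $F(z)-r\cdot z$. Consequently

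$$|v-u|\lesssim\varepsilon\sqrt\Gamma,\qquad x\cdot v=\frac1g+O(\varepsilon\Gamma),\qquad\vartheta(v)=\frac tg+O(\varepsilon t\Gamma).\tag{13}$$

**Overlaps with other patterns.** Put $m_\nu=x^\nu\cdot v$ for $\nu\ge2$. Let $v'$ be the restricted minimizer with pattern $\nu$ omitted from $J$. Set $v'=0$ if that problem is not strictly convex, so that $v'$ is always defined and is independent of $x^\nu$.

On the events above, $|v'|\lesssim\sqrt\Gamma$. Hoeffding then gives $|x^\nu\cdot v'|\lesssim L\sqrt{\Gamma\ln N}$. Moreover, $v'$ is the restricted minimizer of $F(z)+(B_\nu v')\cdot z$, so

$$|v-v'|\lesssim\frac{|B_\nu v'|}\Gamma\le\frac{\sqrt R\,|x^\nu\cdot v'|+L^2|v'|}\Gamma .$$

Since $L^2\lesssim R\lesssim\Gamma$,

$$|m_\nu|\le|x^\nu\cdot v'|+\sqrt R\,|v-v'|\lesssim L\sqrt{\Gamma\ln N}\le\varepsilon\Gamma.\tag{14}$$

Bernstein also gives $\sum_{\nu\ge2}(x_j^\nu)^2\lesssim p+L^2\ln N$ for each $j\in S$. Therefore

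$$\sum_{\nu\ge2}m_\nu^2=v\cdot\sum_{\nu\ge2}B_\nu v+\sum_jv_j^2\sum_{\nu\ge2}(x_j^\nu)^2\lesssim(\varepsilon\Gamma+p)\Gamma\lesssim\frac{\varepsilon^2t^2\Gamma^2}{\ln N}.\tag{15}$$

**Units outside $S$.** For $i\notin S$, the variables $x_i^\nu$, $\nu\ge2$, are independent of all the $m_\nu$. Bernstein and Eqs. (12), (14) and (15) give

$$\Big|\sum_{\nu\ge2}x_i^\nu m_\nu\Big|\lesssim\varepsilon t\Gamma+L^2\sqrt\Gamma\,\ln^{3/2}N\lesssim\varepsilon t\Gamma .$$

Using $x_i\le0.9t$ and Eq. (13),

$$(Jv)_i-\vartheta(v)\le-0.1\,\frac tg+O(\varepsilon t\Gamma)<0 .$$

Thus $v$ is a fixed point of the whole network. Equations (13) and (14) give the two estimates of the theorem. For $c_0\varepsilon<1$, the overlap estimate shows that different patterns have different fixed points.

**Stability.** Near $v$ we have $\partial_iF>0$ for every $i\notin S$. Together with strong convexity on $S$, this makes $v$ a strict local minimum of $F$ on the nonnegative orthant, and an isolated fixed point.

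Equation (6) reads $\dot v_i=\max(-g\,\partial_iF,-v_i)$. It preserves the orthant, and along its trajectories $\dot F\le-|\dot v|^2/g$. Lyapunov's theorem gives asymptotic stability. ∎
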